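# A SHORT PROOF OF THE STRUCTURED PATH BOUND FOR ONLINE MULTI-SOURCE TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive Multi-Source Transfer Learning (AMTL) predicts batches of labels with a mixture whose weights move along a Markov chain. Its main guarantee compares the mixture with every changing sequence of predictors. However, the original proof needs the concavity of the multivariate geometric mean and a partition function over all state paths. Known telescoping arguments avoid the partition function, but still need a mixability lemma for batches. We prove the full guarantee in three displayed lines, without citing such a lemma or summing over paths. The proof rests on one identity: a state's weight times its exponentiated one-round regret is the geometric mean of its single-observation posteriors. The only analytic tool is the arithmetic–geometric mean inequality, and we show that the guarantee implies this inequality in turn.

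## 1 INTRODUCTION

Online aggregation seeks to predict nearly as well as a comparator chosen in hindsight. When the most useful predictor changes over time, the natural comparator is a path through the set of predictors. Anonymous (2026) apply this idea to transfer learning. Their main result, Theorem 1, states that the regret of AMTL against any path is at most the negative log prior mass of that path. Their statistical analysis of the individual logistic predictors is separate and is not considered here.

Bounds of this kind have been proved in two ways. The first identifies the algorithm with exponential weighting over all paths and then discards every path but one (Vovk, 1999; Koolen & de Rooij, 2013). Mourtada & Maillard (2017) treat arbitrary Markov priors and exp-concave losses in this way, and the same representation appears in Hu (2026) and Anonymous (2026). The second follows only the weight of the comparator. Herbster & Warmuth (1998) use it for fixed share, and Bousquet & Warmuth (2002) and Cesa-Bianchi et al. (2012) give telescoping versions with normalized weights.

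For batches, both approaches first need to know that the averaged loss is mixable. Adamskiy et al. (2017) derive this from the generalized Hölder inequality, while Anonymous (2026) invoke the concavity of the geometric mean. The shortest proof we can assemble from earlier work combines one of these results with telescoping. Can the bound instead be read directly from the update?

To answer this question, we view the reweighting step as a geometric pool of Bayes posteriors, one for each observation in the batch. Such a pool has mass at most one, so normalizing it can only increase each weight. This fact is classical for logarithmic opinion pools (see Heskes, 1998), and Balsubramani (2026, Appendix D.8) uses it for pools of expert forecasts. Multiplying weights by exponentiated regret is also an established device (Cesa-Bianchi & Lugosi, 2006; Chernov et al., 2010). We claim only the resulting simplification as our own.

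This paper provides the following.

- A self-contained proof of the structured path bound, with the same constant and no additional assumptions.
- A converse showing that the one analytic inequality used in the proof is itself a consequence of the bound.

## 2 Problem Formulation

Let $\mathcal S=\{\mathrm R,\mathrm T_1,\dots,\mathrm T_m\}$ index one target-only predictor and $m$ transfer predictors. Round $t=1,\dots,T$ has three steps.

1. *Estimation.* Each state $s\in\mathcal S$ supplies a predictor $p_{s,t}$ with values in $[\epsilon,1-\epsilon]$, where $0<\epsilon<1/2$. The fitting rule is arbitrary.
2. *Prediction.* The learner applies a predictor $p_t$ to covariates $x_{t,1},\dots,x_{t,b_t}$, where $b_t\ge1$.
3. *Feedback.* The learner receives labels $y_{t,1},\dots,y_{t,b_t}\in\{0,1\}$.

A predictor $p$ incurs the batch-averaged log loss

$$\ell_t(p)=-\frac1{b_t}\sum_{i=1}^{b_t}\log\Big[p(x_{t,i})^{y_{t,i}}\{1-p(x_{t,i})\}^{1-y_{t,i}}\Big].\tag{1}$$

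We abbreviate $\ell_{s,t}=\ell_t(p_{s,t})$. No distributional assumption is made.

## 3 The AMTL Method

Section 3.1 recalls the updates of Anonymous (2026). Section 3.2 gives the interpretation behind our proof.

### 3.1 Multi-Source Aggregation

AMTL starts from $w_{\mathrm R,1}=1-q_1$ and $w_{\mathrm T_j,1}=q_1/m$, with $q_1\in(0,1)$. Its prediction, reweighting, and transition steps are

$$p_t=\sum_{s}w_{s,t}\,p_{s,t},\tag{2}$$

$$v_{s,t}=\frac{w_{s,t}e^{-\ell_{s,t}}}{\sum_a w_{a,t}e^{-\ell_{a,t}}},\tag{3}$$

$$w_{s',t+1}=\sum_s v_{s,t}\,Q(s,s').\tag{4}$$

For rates $\alpha_o\in[0,1/2]$ and $\alpha_s\in[0,1]$, the stochastic matrix $Q$ has entries

$$\begin{aligned}Q(\mathrm R,\mathrm R)&=1-\alpha_o,&Q(\mathrm R,\mathrm T_k)&=\alpha_o/m,\\ Q(\mathrm T_j,\mathrm R)&=\alpha_o,&Q(\mathrm T_j,\mathrm T_k)&=(1-\alpha_o)\big[(1-\alpha_s)\mathbf 1\{j=k\}+\alpha_s/m\big].\end{aligned}$$

### 3.2 Reweighting as Posterior Pooling

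Take the current weights as a prior and condition on each observation of the batch separately. This gives $b_t$ posteriors on $\mathcal S$. Step (3) is their coordinatewise geometric mean, rescaled to sum to one. Before rescaling, the geometric mean lies below the arithmetic mean, which is a probability vector.

**Example 1.** Take two states of weight $1/2$ and a batch of two observations. Suppose that $\mathrm R$ gives the observed labels probabilities $0.9$ and $0.5$, while $\mathrm T_1$ gives them $0.1$ and $0.5$. The two posteriors are $(0.9,0.1)$ and $(0.5,0.5)$. Their geometric mean is approximately $(0.671,0.224)$, below their arithmetic mean $(0.7,0.3)$. Rescaling raises it to $(0.75,0.25)$, the output of (3).

## 4 THEORY

### 4.1 Structured Path Bound

The prior mass and loss of a path $s_{1:T}\in\mathcal S^T$ are

$$\Pi(s_{1:T})=w_{s_1,1}\prod_{t=1}^{T-1}Q(s_t,s_{t+1}),\qquad\mathcal L(s_{1:T})=\sum_{t=1}^T\ell_{s_t,t}.$$

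**Theorem 1** (Structured path bound; Anonymous, 2026)**.** *Run (2)–(4) on arbitrary batches and state predictors. Then every path of positive prior mass satisfies*

$$\sum_{t=1}^T\ell_t(p_t)\le\mathcal L(s_{1:T})-\log\Pi(s_{1:T}).$$

The complete proof is in Appendix A.2. It is valid for every initial distribution and every stochastic matrix $Q$.

Choosing $s_t\equiv\mathrm R$ recovers the original comparison with target-only prediction:

$$\sum_{t=1}^T\{\ell_t(p_t)-\ell_{\mathrm R,t}\}\le-\log(1-q_1)-(T-1)\log(1-\alpha_o).$$

For $T\ge2$, $q_1=1/2$, and $\alpha_o=1/T$, the right side is at most $\log2+1$.

### 4.2 A Converse

The proof uses the arithmetic–geometric mean (AM–GM) inequality,

$$\Big(\prod_{i=1}^b a_i\Big)^{1/b}\le\frac1b\sum_{i=1}^b a_i\qquad(a_1,\dots,a_b\ge0).\tag{5}$$

This inequality can be recovered from the theorem.

**Proposition 1** (The path bound contains AM–GM)**.** *For every $b$, inequality (5) is a limiting case of Theorem 1 with $T=2$, $m=1$, and $\alpha_o=0$.*

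Appendix A.3 gives the construction. Any proof of Theorem 1 therefore also yields a proof of (5). In this sense, our argument uses no more analysis than the statement contains.

## 5 Comparison with Existing Proofs

Table 1 compares four routes to Theorem 1. **Partition** is the original proof. **Reduction** combines Proposition 5 of Mourtada & Maillard (2017) with the batch argument in Lemma 1 of Adamskiy et al. (2017). **Telescoping** combines that batch argument with the weight-tracking analysis of Herbster & Warmuth (1998) and Cesa-Bianchi et al. (2012), adapted to a general $Q$. The last two are our own combinations of published arguments. The mix loss is $-\log\sum_s w_{s,t}e^{-\ell_{s,t}}$.

Table 1: Ingredients of each proof.

| Proof | Inequality invoked for batches | Passes through the mix loss | Identifies weights with sums over paths |
|---|---|---|---|
| Partition | Concavity of the geometric mean on $\mathbb R_+^{b_t}$ | Yes | Yes |
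| Reduction | Hölder with $b_t$ factors | Yes | Yes |
| Telescoping | Hölder with $b_t$ factors | Yes | No |
| This paper | AM–GM for $b_t$ numbers | No | No |

Compared with Partition and Reduction, our proof removes both the sum over paths and the induction identifying its marginals with the algorithm's weights.

Telescoping is the closest competitor. Written out from AM–GM, it has six steps:

1. Normalize $b_t$ vectors, apply AM–GM, and sum.
2. Undo the normalization to obtain Hölder's inequality.
3. Apply that inequality to bound the learner's loss by the mix loss.
4. Check that the comparator's weights are positive.
5. Solve (3) to express the mix loss through the logarithms of those weights.
6. Keep one term of (4) and iterate.

Our proof keeps steps 1 and 6. It replaces steps 2–5 by the observation that the geometric mean in step 1 is already the quantity to be iterated. The saving over Telescoping is thus smaller than the saving over the original proof. It involves no new inequality, since step 1 is the core of the textbook proof of Hölder's inequality (Hardy et al., 1952). When every batch has one observation, our argument reduces to classical weight tracking.

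## 6 Conclusion

The structured path bound holds because a geometric mean of posteriors has mass at most one, and a sum of nonnegative terms is at least any one of them. The first fact handles the batch and the second handles the transition. The posterior identity is specific to log loss, so other losses still require their own mixability arguments.

## Reproducibility Statement

Appendix A proves Theorem 1, Proposition 1, and inequality (5). These proofs rely on no cited result.

## Use of AI Tools

This paper was written by an AI system.

## References

Dmitry Adamskiy, Tony Bellotti, Raisa Dzhamtyrova, and Yuri Kalnishkan. Aggregating algorithm for prediction of packs. arXiv:1710.08114, 2017.

Anonymous. Online multi-source transfer learning under shifting source reliability. Under review for ICLR 2027, 2026.

Akshay Balsubramani. The concentration game: Bayesian updating, regret, and information. arXiv:2608.18061, 2026.

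Olivier Bousquet and Manfred K. Warmuth. Tracking a small set of experts by mixing past posteriors. *Journal of Machine Learning Research*, 3:363–396, 2002.

Nicolò Cesa-Bianchi and Gábor Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Nicolò Cesa-Bianchi, Pierre Gaillard, Gábor Lugosi, and Gilles Stoltz. Mirror descent meets fixed share (and feels no regret). In *Advances in Neural Information Processing Systems*, volume 25, 2012.

Alexey Chernov, Yuri Kalnishkan, Fedor Zhdanov, and Vladimir Vovk. Supermartingales in prediction with expert advice. arXiv:1003.2218, 2010.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

Mark Herbster and Manfred K. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

Tom Heskes. Selecting weighting factors in logarithmic opinion pools. In *Advances in Neural Information Processing Systems*, volume 10, 1998.

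Hongkai Hu. Policy-controlled generalized share: A general framework with a Transformer instantiation for strictly online switching-oracle tracking. arXiv:2603.28198, 2026.

Wouter M. Koolen and Steven de Rooij. Universal codes from switching strategies. arXiv:1311.6536, 2013.

Jaouad Mourtada and Odalric-Ambrym Maillard. Efficient tracking of a growing number of experts. In *Algorithmic Learning Theory*, volume 76 of *Proceedings of Machine Learning Research*, 2017.

Vladimir Vovk. Derandomizing stochastic prediction strategies. *Machine Learning*, 35(3):247–282, 1999.

## A Technical Conditions and Proofs

### A.1 Conventions

We fix the realized batches and predictions, so adaptive streams are covered. Clipping makes all losses finite and all denominators below positive. Individual weights and entries of $Q$ may be zero.

For completeness, we recall Pólya's proof of (5). The inequality is immediate if some $a_i=0$. Otherwise, let $A$ be the arithmetic mean. Then $\sum_i\log(a_i/A)\le\sum_i(a_i/A-1)=0$, which is (5).

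### A.2 Proof of Theorem 1

Write $r_{s,t}=\ell_t(p_t)-\ell_{s,t}$, and let $z_{s,t,i}$ be the probability that state $s$ assigns to the observed label $y_{t,i}$. By (2), the learner assigns this label probability $\sum_a w_{a,t}z_{a,t,i}$. Hence (1) and AM–GM give

$$w_{s,t}e^{r_{s,t}}=\prod_{i=1}^{b_t}\left(\frac{w_{s,t}z_{s,t,i}}{\sum_a w_{a,t}z_{a,t,i}}\right)^{1/b_t}\le\frac1{b_t}\sum_{i=1}^{b_t}\frac{w_{s,t}z_{s,t,i}}{\sum_a w_{a,t}z_{a,t,i}}.$$

The right side sums to one over $s$. By (3), $v_{s,t}$ is the left side rescaled to sum to one, so $w_{s,t}e^{r_{s,t}}\le v_{s,t}\le1$. Keeping one term of (4) now gives

$$w_{s_{t+1},t+1}\ge w_{s_t,t}\,e^{r_{s_t,t}}\,Q(s_t,s_{t+1}).$$

Iterating over $t=1,\dots,T-1$,

$$1\ge w_{s_T,T}\,e^{r_{s_T,T}}\ge\Pi(s_{1:T})\exp\Big\{\sum_{t=1}^T\ell_t(p_t)-\mathcal L(s_{1:T})\Big\}.$$

Taking logarithms proves the theorem. □

### A.3 Proof of Proposition 1

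It suffices to consider $a_1,\dots,a_b>0$, with arithmetic mean $A$ and geometric mean $G$. Fix $q_1=q\in(0,1)$ and choose $c\in(0,1)$ with $ca_i<1$ for every $i$. Let $\epsilon$ be small enough that $c$ and all $ca_i$ lie in $[\epsilon,1-\epsilon]$.

Set every label to $1$. The first batch has $b$ distinct covariates, and on the $i$th of them $\mathrm R$ predicts $c$ while $\mathrm T_1$ predicts $ca_i$. The second batch has one covariate, on which $\mathrm R$ predicts $1-\epsilon$ while $\mathrm T_1$ predicts $\epsilon$.

Since $m=1$ and $\alpha_o=0$, the matrix $Q$ is the identity. Thus

$$u:=w_{\mathrm R,2}=\frac{1-q}{1-q+qG},\qquad\Pi(\mathrm R,\mathrm R)=1-q.$$

For the path $(\mathrm R,\mathrm R)$, Theorem 1 reads

$$-\frac1b\sum_{i=1}^b\log(1-q+qa_i)-\log\Big\{u+(1-u)\frac{\epsilon}{1-\epsilon}\Big\}\le-\log(1-q).$$

Letting $\epsilon\downarrow0$ and substituting for $u$ gives

$$\log\{1+q(G-1)\}\le\frac1b\sum_{i=1}^b\log\{1+q(a_i-1)\}.$$

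Dividing by $q$ and letting $q\downarrow0$ yields $G-1\le A-1$, which is (5). □
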